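# A Lossless Dual-level Model Predictive Control Scheme for Multi-timescale Linear Systems with Polytopic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual-level model predictive control (MPC) of Zhang, Jiang, Yu, Xu and Li is recursively feasible under sufficient conditions and converges under constant disturbances. This paper presents a dual-level algorithm whose feasibility condition is also necessary. The plant is linear with measured state, the constraints are compact and convex, and the disturbance ranges over a polytope. Suppose that some causal controller respects the constraints and given fast and slow settling envelopes whenever the disturbance takes vertex values. With suitable terminal sets, the algorithm then does so for all disturbances in the polytope, from the same initial state, for every ratio of the sampling periods and every horizon. No constraint margin is needed. The same envelopes yield error bounds under arbitrary disturbance variations. For general compact convex disturbance sets, assuming an interior nominal steady state and a condition weaker than controllability, we also characterize the exact threshold on the disturbance size for robust offset-free control. Below it, polytopic terminal sets give finite settling of the fast output and exponential settling of the slow one.

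## I. Introduction

In many plants, some outputs must recover quickly from a load change while others may move slowly. When the open-loop dynamics already have this structure, singular perturbation theory supplies separate designs for the two time scales [2], including designs based on MPC [3]. When the dynamics are strongly coupled, the controller has to create the separation.

Zhang et al. [1] proposed dual-level MPC (D-MPC) for this purpose. Every $N$ steps, a high-level MPC selects a waypoint. A low-level MPC with a shrinking horizon then steers the prediction to it. Their Theorem 2, on *Incremental* D-MPC, states robust recursive feasibility under two set inclusions, and convergence under a constant disturbance. It gives no settling bound for the fast output and no error bound for a varying disturbance. Moreover, for $N\ge2$ one of the inclusions excludes every underactuated plant with an invertible state matrix and a full-dimensional disturbance set (Section V).

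Other multirate schemes obtain robust constraint satisfaction from tubes [4], [5] or simulation functions [6]. At a single rate, Pannocchia and Kerrigan [7] combine robust constraint satisfaction with zero offset by building on a robustly admissible linear controller. Tube designs with integral action or an internal model appear in [8], [9]. Kuntz and Rawlings [10] prove robustness to disturbance changes for nonlinear plants, using constraint backoffs at steady state. All these conditions are sufficient ones. The closest exact result we know is that of Blanchini and Miani [11], who turn domains of attraction into domains for tracking a known reference.

This paper improves Theorem 2 of [1] in three respects.

i) For polytopic disturbances and compact convex constraints, our algorithm is *lossless*: it meets a settling specification from exactly those initial states from which any causal controller does (Theorem 1). No assumption is made on the sampled model, and constraints may be active at steady state.

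ii) In the same setting, a specification for steps yields a bound for every disturbance signal. In particular, if eventually constant disturbances can be rejected, so can all convergent ones (Corollary 1). The bound is optimal for simplices, and the last implication fails, for some plant, on every compact convex set that is not a polytope (Proposition 1).

iii) Under an interiority and a stabilizability-type assumption, a steady-state test gives the exact threshold on the disturbance size. Below it, the fast and slow dynamics can be separated from any compact set in the interior of the maximal robust controlled invariant set (Theorem 2). The threshold can exceed that of every affine controller by a factor $\sqrt n/2$.

Several tools are borrowed. Averaging the responses to vertex data goes back to [12], [13], and predictions are split into partial trajectories in [14]. Error bounds are imposed as MPC constraints in [15]. Our weight update is a maximal coupling [16] of successive probability vectors. The step that appears to be new is to couple the vertex decompositions over time, so that a small change of the disturbance restarts only a small part of the plan.

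Section II formulates the problem. Section III presents the algorithm, and Section IV the threshold and the polytopic design. Examples and conclusions follow in Sections V and VI. The Appendix contains the proofs.

**Notation:** $\|\cdot\|$ is the maximum norm, $\mathbb B$ its unit ball, and $\|x\|_Q^2=x^\top Qx$. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference, and $\dagger$ the pseudoinverse. Vector inequalities are componentwise, and $\Delta d(h)=d(h)-d(h-1)$.

## II. Problem formulation

Consider the plant

$$x(h+1)=Ax(h)+Bu(h)+d(h),\qquad y(h)=Cx(h),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $d(h)\in\mathcal D$. The output $y=(y_s,y_f)$ has a slow part and a fast part $y_f=C_fx$, with reference $y_r=(y_{s,r},y_{f,r})$. The coupling between them is arbitrary. The state is measured, so $d(h-1)$ is known at time $h$, but $d(h)$ is not.

Write $\xi=(x,u)$ and $F=[A\ \ B]$. Performance is measured by a pair of functions $e=(e_s,e_f)$, and $e(h)=e(\xi(h),d(h-1))$ for $h\ge1$. The main example is

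$$e_s=\|\Phi\xi-(d,y_r)\|,\qquad e_f=\|C_fx-y_{f,r}\|,\qquad \Phi=\begin{bmatrix}I-A&-B\\C&0\end{bmatrix}.\tag{3}$$

Here $e_s$ vanishes exactly at the steady-state pairs for $d$ with output $y_r$. When that pair is unique, $e_s\to0$ means that the state and input converge to it.

An *envelope* is a function $\beta(\tau,h)\in[0,\infty)^2$, defined for $0\le\tau<h$ and nondecreasing in $\tau$. It is *stationary* if it depends only on $a=h-\tau$, and we then write $\beta(a)$. There are two control objectives.

(i) **Constraint satisfaction:**

$$\xi(h)\in\mathcal Z\qquad\text{for all }h\ge0.\tag{2}$$

(ii) **Fast and slow settling:**

$$e(h)\le\beta(\tau,h)\qquad\text{whenever }d(\tau)=\dots=d(h-1).\tag{4}$$

A *controller* is any causal state feedback, possibly nonlinear, dynamic and time-varying. For a given $x(0)$ and a class of disturbance sequences, it is *admissible* if (2) holds. It *meets* $\beta$ if (2) and (4) both hold.

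**Assumption 1.** The set $\mathcal Z$ is compact and convex, and $\mathcal D$ is a polytope with vertex set $\mathcal V$. The functions $e_s,e_f$ are finite, nonnegative and jointly convex in $(\xi,d)$.

A sequence with values in $\mathcal V$ is called a *vertex sequence*.

**Remark 1.** Only inputs are constrained in [1]. For a closed convex input set, that case is covered by intersecting with a large box. This excludes no controller that keeps the state and input uniformly bounded.

## III. Superposition D-MPC algorithm

The algorithm writes the state as a weighted average of components, each driven by a constant vertex disturbance.

### A. Components and terminal sets

Triangulate $\mathcal D$ using its vertices, and let $\lambda(d)$ be the barycentric coordinates of $d$. This is a probability vector on $\mathcal V$ with at most $n+1$ nonzero entries, and $d=\sum_v\lambda_v(d)v$. The map is continuous and piecewise affine, so for some $L$,

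$$\tfrac12\|\lambda(d)-\lambda(d')\|_1\le L\|d-d'\|.\tag{5}$$

Define the oscillation of the disturbance on $[\tau,h)$ by

$$\omega(\tau,h)=1-\sum_{v}\min_{\tau\le t<h}\lambda_v(d(t)).\tag{6}$$

Summing over the nonzero entries of $\lambda(d(h-1))$ gives

$$0\le\omega(\tau,h)\le(n+1)L\max_{\tau\le t<h}\|d(t)-d(h-1)\|.$$

A *terminal family* for $\beta$ consists of compact convex sets $\mathcal S(h)$, $h\ge0$, and $\mathcal X_v(\tau,h)$, $v\in\mathcal V$, $0\le\tau<h$, with two properties. First,

$$\mathcal S(h)+v\subseteq\mathcal X_v(h,h+1).\tag{7a}$$

Second, every $x\in\mathcal X_v(\tau,h)$ has an input $u$ such that

$$\xi\in\mathcal Z,\quad F\xi\in\mathcal S(h),\quad e(\xi,v)\le\beta(\tau,h),\quad F\xi+v\in\mathcal X_v(\tau,h+1).\tag{7b}$$

The family is *stationary* if $\mathcal S$ is constant and $\mathcal X_v$ depends only on $h-\tau$. The initial input is any solution of

$$\xi(0)\in\mathcal Z,\qquad F\xi(0)\in\mathcal S(0).\tag{8}$$

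The slow instants are $h_k=kN+1$, $k\ge0$. The controller stores a list of components, initially empty. A component $c$ has a vertex $v_c$, a weight $w_c>0$, a probability vector $\pi_c$ on past times, and a target set $\mathcal T_c$. Put

$$\beta_c(t)=\sum_\tau\pi_c(\tau)\beta(\tau,t),\qquad \mathcal X_c(t)=\bigoplus_\tau\pi_c(\tau)\mathcal X_{v_c}(\tau,t),\tag{9}$$

where $\tau$ ranges over the support of $\pi_c$.

**Update rule.** At each time $h\ge1$, adjust the total weight at every vertex $v$ to $\lambda_v(d(h-1))$.

- Remove any excess from the youngest components first, deleting those whose weight reaches zero.
- Fill any deficit with one new component. Its $\pi_c$ is the unit mass at $h-1$. Its target is $\mathcal X_v(h-1,h^+)$, where $h^+$ is the first slow instant with $h^+\ge h$.

This defines the *full variant*. The *merged variant* then replaces all components at the same vertex by one, adding their weights and taking the weighted averages of their $\pi_c$ and $\mathcal T_c$. Its optimization problems involve at most $n+1$ components.

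### B. MPC at the high level

A *$c$-path* is a trajectory $\xi_c=(x_c,u_c)$ each of whose steps satisfies

$$\begin{gathered}x_c(t+1)=F\xi_c(t)+v_c,\\ \xi_c(t)\in\mathcal Z,\quad F\xi_c(t)\in\mathcal S(t),\quad e(\xi_c(t),v_c)\le\beta_c(t).\end{gathered}\tag{10}$$

At time $h$, the initial states of the paths are decision variables, linked by

$$\sum_cw_cx_c(h)=x(h).\tag{11}$$

The average $\hat\xi=\sum_cw_c\xi_c$ is a prediction of (1) with the disturbance frozen at $d(h-1)$, as in the incremental model of [1]. At $h=h_k$, with $H=h_{k+N_{\rm H}}$, the high level solves

$$\min J_{\rm H}\quad\text{subject to (11), (10) for }h\le t<H,\quad x_c(H)\in\mathcal X_c(H)\ \ \forall c.\tag{12}$$

It then resets each target to a waypoint, $\mathcal T_c=\{x_c(h_{k+1})\}$. The cost can be any continuous function of the paths, such as $\sum_t\|C\hat x(t)-y_r\|_{Q_{\rm H}}^2+\|\Delta\hat u(t)\|_{R_{\rm H}}^2$.

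### C. Shrinking horizon MPC at the low level

At each $h\in[h_k,h_{k+1})$, the low level solves

$$\min J_{\rm L}\quad\text{subject to (11), (10) for }h\le t<h_{k+1},\quad x_c(h_{k+1})\in\mathcal T_c\ \ \forall c,\tag{13}$$

and applies $u(h)=\sum_cw_cu_c(h)$. The cost is again any continuous function. It may, for instance, penalize the fast error and the deviation from the high-level input.

**Remark 2.** If the observed disturbance has not changed since the last slow instant, all targets are points. Then (13) enforces the terminal equality of [1]. A change $\Delta d$ releases a weight of at most $L\|\Delta d\|$ from this equality.

### D. Summary of the Superposition D-MPC algorithm

**Algorithm 1.** Apply an input satisfying (8). Then, for $h=1,2,\dots$:

1. Compute $d(h-1)=x(h)-F\xi(h-1)$ and update the components.
2. If $h$ is a slow instant, solve (12) and reset the targets.
3. Solve (13) and apply $u(h)$.

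**Theorem 1.** *Let Assumption 1 hold, let $\beta$ be an envelope, and let $N,N_{\rm H}\ge1$.*

*(1) For any terminal family, if (8) is feasible, then (12) and (13) remain feasible for every disturbance sequence in $\mathcal D$, in both variants.*

*(2) In that case the closed loop meets $\beta$ on all sequences in $\mathcal D$. For every such sequence and every $h\ge1$,*

$$e(h)\le\beta(0,h)+L\sum_{\tau=1}^{h-1}\beta(\tau,h)\|\Delta d(\tau)\|.\tag{14}$$

*The full variant also satisfies*

$$e(h)\le\beta(0,h)+\sum_{\tau=1}^{h-1}\big(\beta(\tau,h)-\beta(\tau-1,h)\big)\,\omega(\tau-1,h).\tag{15}$$

*(3) There is a terminal family, independent of $x(0)$, $N$ and $N_{\rm H}$, for which (8) is feasible if and only if some controller meets $\beta$ from $x(0)$ on the vertex sequences. This family is stationary if $\beta$ is.*

Inequality (14) has the form of a step-response expansion for a linear system, although the closed loop is constrained and nonlinear. In (15), the coefficients sum to at most the height of the envelope. Thus the gain from small fluctuations does not grow with the length of the slow transient.

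**Corollary 1.** *Under Assumption 1, suppose that some controller is admissible from $x(0)$ on the vertex sequences. In each case below there is an envelope and a terminal family with which Algorithm 1 is admissible from $x(0)$ on all sequences in $\mathcal D$ and has the stated property.*

*(1) If that controller gives $e\to0$ for the constant vertex sequences, both variants give $e\to0$ for every constant disturbance.*

*(2) If it gives $e\to0$ for the eventually constant vertex sequences, the full variant gives $e\to0$ for every convergent disturbance. The merged variant does so whenever $\sum_h\|\Delta d(h)\|<\infty$.*

*(3) If it meets, on the vertex sequences, a stationary envelope that tends to zero, both variants give $e\to0$ whenever $\Delta d\to0$.*

Under Assumption 1, part (1) delivers the feasibility and convergence sought in [1, Theorem 2] whenever any controller can deliver them.

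**Remark 3.** Theorem 1 of [1] asks for convergence only when $d=0$. To treat that requirement, add the origin to $\mathcal V$ as a node of the triangulation, and let $\beta$ depend on $v$, decaying only for $v=0$. The proofs of feasibility, of the converse, and of the inequality in (21) below are unchanged.

**Proposition 1.** *(1) Let $\mathcal D$ be a simplex, and let $\beta$ be stationary with $\beta(a)=0$ for $a\ge T$. There is a problem satisfying Assumption 1, with a copy of $\mathcal D$ as disturbance set, in which $\beta$ is met and (15) is an equality for every controller, every disturbance sequence and all $h\ge T$.*

*(2) Let $\mathcal D$ be compact and convex but not a polytope. There is a plant with compact convex constraints, driven by a copy of $\mathcal D$, for which an admissible controller gives $y=y_r$ whenever the last three disturbances agree. Yet for some convergent disturbance, no admissible controller gives $y\to y_r$.*

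## IV. Polytopic Superposition D-MPC algorithm

The terminal family in Theorem 1(3) need not have a finite description. This section gives a polytopic family for every disturbance size below the threshold at which offset-free control becomes impossible.

### A. Design conditions

Use the errors (3), and let the disturbance range over $\rho\mathcal D$. Shift coordinates so that $y_r=0$ and a nominal steady-state pair is the origin.

**Assumption 2.** The sets $\mathcal Z$ and $\mathcal D$ are compact and convex, with $0\in\operatorname{int}\mathcal Z$ and $0\in\mathcal D$. There is a gain $K$ such that $A_K=A+BK$ is Schur stable and $C_fA_K^n=0$.

The gain exists for every controllable pair, by deadbeat design. If no output is declared fast, the requirement is stabilizability. The gain need not be robustly admissible for $\rho\mathcal D$.

Call $\mathcal C$ *invariant for* $(\mathcal Z,\mathcal W)$ if every $x\in\mathcal C$ has an input with $\xi\in\mathcal Z$ and $F\xi+\mathcal W\subseteq\mathcal C$. Let $\mathcal C_\rho$ be the largest invariant set for $(\mathcal Z,\rho\mathcal D)$. Unions and closed convex hulls preserve invariance, so $\mathcal C_\rho$ exists and is compact and convex, though possibly empty. Consider the test

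$$\forall d\in\rho\mathcal D\ \ \exists\,\xi\in\mathcal Z:\qquad \Phi\xi=(d,0),\qquad F\xi+\rho\mathcal D\subseteq\mathcal C_\rho.\tag{16}$$

It asks for steady states from which any subsequent disturbance can be withstood. For a polytope, it suffices to check the vertices. Let $\rho^*$ be the supremum of the $\rho\ge0$ that pass the test.

Two simpler thresholds help to locate $\rho^*$. Let $\rho_{\rm E}$ be the corresponding supremum when the last inclusion in (16) is dropped, and let $\rho_{\rm I}=\sup\{\rho:\mathcal C_\rho\ne\emptyset\}$.

**Proposition 2.** *Under Assumption 2, if $\mathcal Z$ and $\mathcal D$ are symmetric about the origin, then*

$$\tfrac13\min\{\rho_{\rm E},\rho_{\rm I}\}\le\rho^*\le\min\{\rho_{\rm E},\rho_{\rm I}\}.\tag{17}$$

*The constant $1/3$ cannot be increased.*

### B. Summary of the polytopic design

**Theorem 2.** *Let Assumption 2 hold.*

*(1) If $\rho>\rho^*$, then from no initial state is there a controller that is admissible on all sequences in $\rho\mathcal D$ and gives $y\to0$ for all constant ones.*

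*(2) If $0<\rho<\rho^*$, then $\mathcal C_\rho$ has nonempty interior. Let $\mathcal X_0\subset\operatorname{int}\mathcal C_\rho$ be compact, and let $\gamma<1$ exceed the spectral radius of $A_K$. There are a polytope $\bar{\mathcal D}\supseteq\rho\mathcal D$, constants $M,T_f$, an envelope and a stationary terminal family of polytopes with the following property. For all $N,N_{\rm H}\ge1$, all $x(0)\in\mathcal X_0$ and all sequences in $\rho\mathcal D$, both variants of Algorithm 1, designed for $\bar{\mathcal D}$, are recursively feasible and satisfy (2) and*

$$\|y_f(h)\|\le LM\sum_{\tau=h-T_f+1}^{h-1}\|\Delta d(\tau)\|,\qquad h\ge T_f,\tag{18a}$$

$$e_s(h)\le M\gamma^h+LM\sum_{\tau=1}^{h-1}\gamma^{h-\tau}\|\Delta d(\tau)\|,\qquad h\ge1.\tag{18b}$$

Once the disturbance has been constant for $T_f$ steps, the fast output therefore equals its reference at every basic instant until the next change, while the slow error decays exponentially.

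In this design, the sets $\mathcal X_v(a)$ with $a\ge T_f$ are homothetic for each $v$. Hence $\mathcal X_c(t)$ is a weighted sum of at most $T_f+1$ fixed polytopes. If $\mathcal Z$ is a polytope and the costs are convex quadratic, the merged variant solves quadratic programs whose size is bounded uniformly in time.

## V. Examples

### A. Plants with one nondecaying mode

Let Assumption 2 hold with $\Phi$ invertible. Suppose that $A$ has a simple eigenvalue $\mu\ge1$ with left eigenvector $\ell$, and that its other eigenvalues lie in the open unit disc. Let $\mathcal Z$ be a symmetric state box times a symmetric input set $\mathcal U$, and let $\mathcal D$ be symmetric. Put

$$\bar b=\max_{u\in\mathcal U}\ell^\top Bu,\qquad \bar d=\max_{d\in\mathcal D}\ell^\top d,\qquad \bar z=\max_{d\in\mathcal D}\ell^\top F\Phi^{-1}(d,0),$$

and assume $\bar d>0$. Let $\rho_{\rm U}$ be the supremum of the scales at which all steady-state inputs lie in $\mathcal U$. For a sufficiently large box,

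$$\rho^*=\min\Big\{\rho_{\rm U},\ \frac{\bar b}{\mu\bar d+(\mu-1)\bar z}\Big\}.\tag{19}$$

To see this, note that a bound $|\ell^\top F\xi|\le s$ can be maintained exactly when $\mu(s+\rho\bar d)-\bar b\le s$. If (16) holds, the maximum $s$ of $\ell^\top z$ over $\mathcal C_\rho\ominus\rho\mathcal D$ satisfies this inequality and $s\ge\rho\bar z$. This gives the upper bound. Conversely, at the scale (19) one can maintain $s=\rho\bar z$, and the stable modes remain uniformly bounded.

For $\mu=1$, every steady state has $\ell^\top Bu=-\ell^\top d$, so $\rho^*=\rho_{\rm U}$. For such integrating plants, the steady-state inputs alone determine the threshold.

### B. Comparison with Incremental D-MPC

Let $N\ge2$. At its last index, $j=N-2$, the low-level condition in Theorems 1 and 2 of [1] reads

$$-A(\rho\mathcal D)\oplus B\hat{\mathcal U}^{N-2}\subseteq B\mathcal U,$$

where $\hat{\mathcal U}^{N-2}$ is a nonempty tightened input set. For $\rho>0$, this forces $A\mathcal D\subseteq\operatorname{im}B$. It therefore fails at every positive scale if $A$ is invertible, $m<n$ and $\mathcal D$ has interior points.

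In contrast, take such a plant satisfying Assumption 2, with symmetric sets and $\Phi$ onto. Then $\rho_{\rm E}>0$, and stabilizability gives $\rho_{\rm I}>0$. Hence $\rho^*>0$ by (17).

### C. Comparison with designs based on a linear law

Let $n$ be a power of two, and let $W$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Take

$$A=C=I,\quad B=[I\ \ W],\quad \mathcal U=[-1,1]^{2n},\quad \mathcal D=B\mathcal U,\quad \mathcal Z=2\mathcal D\times\mathcal U.$$

For each $d\in\mathcal D$, the set $-d+\mathcal D$ is invariant, because the input can cancel the latest disturbance. So (16) holds at $\rho=1$. For $\rho>1$, some disturbance has no admissible steady state. Thus $\rho^*=1$.

Now let an affine controller, possibly dynamic and time-varying, be admissible at scale $\rho>0$. Under constant $d$, its input is $u_0(h)+R(h)d$. Symmetry gives $\rho R(h)\mathcal D\subseteq\mathcal U$. Since the state is bounded, a limit point $R$ of the time averages of $R(h)$ satisfies $BR=-I$. Each row $r^\top$ of $R$ also satisfies

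$$\|r\|_1+\|W^\top r\|_1\le1/\rho.$$

Every column $b$ of $B$ has either $\|b\|=n^{-1/2}$ or $\|W^\top b\|=n^{-1/2}$, so $|r^\top b|\le1/(\rho\sqrt n)$. Therefore $n=|\operatorname{tr}RB|\le2n/(\rho\sqrt n)$, that is, $\rho\le2/\sqrt n$.

This limit applies to any design that presupposes a robustly admissible linear law, as [7] does. Gaps of this order are known for affine policies in two-stage optimization [17].

### D. Discussions

Exactness has a computational price. Our high level optimizes all $NN_{\rm H}$ moves of each component, whereas [1] holds the input over each slow period. Held inputs cannot be lossless for every $N$: as observed in [1], they destroy the stabilizability of $x(h+1)=-x(h)+u(h)$ when $N=2$.

The number of components in the full variant may grow with time, and no polynomial bound is claimed for the offline sets. Theorem 2 does not decide the case $\rho=\rho^*$, although Theorem 1 still applies there when $\mathcal D$ is a polytope.

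## VI. Conclusions

For linear plants with measured state, compact convex constraints and polytopic disturbances, a dual-level MPC can meet every settling envelope that a causal controller can meet. The envelope also bounds the response to arbitrary disturbance variations. Under Assumption 2, a steady-state test gives the threshold for robust offset-free control, and polytopic terminal sets suffice below it. Output feedback and uncertainty in $A$ and $B$ remain to be studied.

## Appendix

### A. Proof of Theorem 1

We use two consequences of convexity.

**(F1)** Every point of $\mathcal X_c(t)$ starts a $c$-path ending in $\mathcal X_c(t')$, for any $t'\ge t$. For one step, decompose the point according to (9), apply (7b) to each term, and average. Then iterate.

**(F2)** A weighted average of paths of components with the same vertex is a path of the merged component. Its bound, terminal sets and target are the corresponding averages. For the terminal sets, this uses $\alpha\mathcal X\oplus\alpha'\mathcal X=(\alpha+\alpha')\mathcal X$ for convex $\mathcal X$ and $\alpha,\alpha'\ge0$.

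*1) Recursive feasibility.* We show by induction that the following hold just before step 3 at every $h\in[h_k,h_{k+1})$.

(a) Problem (13) is feasible.

(b) For each $c$, every point of $\mathcal T_c$ starts a $c$-path at time $h_{k+1}$ that ends in $\mathcal X_c(h_{k+N_{\rm H}})$.

At a slow instant, both follow from feasibility of (12). The first $N$ steps of its solution give (a), and the remaining steps give (b).

At $h=1$, put $z=F\xi(0)\in\mathcal S(0)$. Then $x(1)=\sum_v\lambda_v(d(0))(z+v)$, and $z+v\in\mathcal X_v(0,1)$ by (7a). So (12) is feasible by (F1).

Assume (a) and (b) at time $h$, and let $\xi_c$ be the solution used in step 3. At the next update, let $w_c'\in[0,w_c]$ be the retained weights and $\nu_v\ge0$ the new weights. Then

$$\delta:=\sum_c(w_c-w_c')=\sum_v\nu_v,\qquad d(h)=\sum_cw_c'v_c+\sum_v\nu_vv.$$

If $\delta>0$, put

$$z=\delta^{-1}\sum_c(w_c-w_c')F\xi_c(h),$$

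which lies in $\mathcal S(h)$ by (10) and convexity. If $\delta=0$, take any $z\in\mathcal S(h)$. Substituting in $x(h+1)=\sum_cw_cF\xi_c(h)+d(h)$ gives

$$x(h+1)=\sum_cw_c'\,x_c(h+1)+\sum_v\nu_v\,(z+v).\tag{20}$$

Each retained component keeps the tail of its path and property (b). Each new component starts at $z+v\in\mathcal X_v(h,h+1)$. By (F1), it has a path to its target $\mathcal X_v(h,h_{k+1})$ and satisfies (b). Equation (20) is constraint (11) for these paths. By (F2), merging preserves all these facts.

If $h+1<h_{k+1}$, this proves (a) and (b). If $h+1=h_{k+1}$, then (20) decomposes the state into points of the targets. Property (b), followed by $N$ further steps from (F1), makes (12) feasible. This completes the induction.

*2) Constraints and error bounds.* The weights sum to one, $\xi(h)=\sum_cw_c\xi_c(h)$ and $d(h-1)=\sum_cw_cv_c$. Convexity gives (2) and

$$e(h)\le\sum_cw_c\beta_c(h)=\sum_{\tau=0}^{h-1}p_\tau(h)\beta(\tau,h),\qquad p_\tau(h):=\sum_cw_c\pi_c(\tau).\tag{21}$$

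The $p_\tau(h)$ form a probability vector. The mass $p_\tau$ is created at time $\tau+1$. Afterwards, removal can only decrease it, and merging leaves it unchanged. Hence, for $\tau\ge1$,

$$p_\tau(h)\le\tfrac12\|\lambda(d(\tau))-\lambda(d(\tau-1))\|_1\le L\|\Delta d(\tau)\|.\tag{22}$$

This proves (14). If $d(\tau)=\dots=d(h-1)$, then $p_t(h)=0$ for $t>\tau$, and monotonicity of $\beta$ gives (4).

In the full variant, fix $v$ and $\tau$. Let $g(h)$ be the weight at $v$ of the components created no later than time $\tau+1$. Then $g(\tau+1)=\lambda_v(d(\tau))$. Since the youngest components are removed first,

$$g(h+1)=\min\{g(h),\lambda_v(d(h))\}.$$

Solving this recursion and summing over $v$ gives

$$\sum_{t>\tau}p_t(h)=\omega(\tau,h).\tag{23}$$

Summation by parts in (21) now yields (15).

*3) The converse.* Fix $(v,\tau,h)$ and set $d(\tau)=\dots=d(h-1)=v$. A *strategy* for this triple assigns a pair $\xi(\mathbf d)\in\mathcal Z$ to every finite word $\mathbf d=(d(h),\dots,d(t-1))$ of vertices, including the empty word, subject to two requirements:

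- $x(\mathbf dv')=F\xi(\mathbf d)+v'$ for all $v'\in\mathcal V$;
- $e(\xi(\mathbf d),d(t-1))\le\beta(\tau',t)$ whenever $\tau\le\tau'<t$ and $d(\tau')=\dots=d(t-1)$.

The strategies form a closed convex subset of a countable product of copies of $\mathcal Z$, and this product is compact. Let $\mathcal X_v(\tau,h)$ be the set of their initial states $x(\emptyset)$. It is compact and convex. Define

$$\mathcal S(h)=\bigcap_v\big(\mathcal X_v(h,h+1)-v\big).$$

Then (7a) holds. Restricting a strategy to the words that begin with $v'$ gives a strategy for $(v',h,h+1)$. When $v'=v$, it also gives one for $(v,\tau,h+1)$. Thus $\xi(\emptyset)$ satisfies (7b). If $\beta$ is stationary, the construction is invariant under time shifts.

Suppose a controller meets $\beta$ from $x(0)$ on the vertex sequences. Its responses after $d(0)=v$ form a strategy for $(v,0,1)$, for every $v$. Its first input therefore solves (8). Conversely, if (8) is feasible, Algorithm 1 is such a controller by part (2). $\square$

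### B. Proof of Corollary 1

In cases (1) and (2), let $\beta(\tau,h)$ be the componentwise maximum of $e(h)$, under the given controller, over the vertex sequences that are constant from time $\tau$ on. This is an envelope, and by causality the controller meets it. For fixed $\tau$ there are only finitely many such sequences. Hence $\beta(\tau,h)\to0$ as $h\to\infty$, for $\tau=0$ in case (1) and for every $\tau$ in case (2). In case (3), use the given envelope. In all cases $\beta$ is bounded by some $\bar\beta$.

Take the family of Theorem 1(3). By (21), for every $\tau<h$,

$$e(h)\le\beta(\tau,h)+\bar\beta\sum_{t>\tau}p_t(h).$$

For (1), take $\tau=0$ and use (22). For (2), use (23) in the full variant and (22) in the merged one, letting first $h\to\infty$ and then $\tau\to\infty$. For (3), take $\tau=h-a$ and use (22), letting first $h\to\infty$ and then $a\to\infty$. $\square$

### C. Proof of Proposition 1

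(1) Take $B=0$ and the shift register $x_1(h+1)=d(h)$, $x_{j+1}(h+1)=x_j(h)$ with $T$ blocks. Let $\mathcal Z=\mathcal D^T\times\{0\}$ and $x(0)\in\mathcal D^T$. On a simplex the $\lambda_v$ are affine. Extend them affinely so that they still sum to one, and put

$$e(x)=\sum_{a=1}^{T-1}\big(\beta(a)-\beta(a+1)\big)\Big(1-\sum_v\min_{1\le j\le a+1}\lambda_v(x_j)\Big).$$

Each of the last factors is convex, nonnegative, and at most one on $\mathcal D^T$. If the last $a_0$ disturbances agree, the terms with $a<a_0$ vanish, so $e\le\beta(a_0)$. For $h\ge T$, the value $e(x(h))$ is exactly the right-hand side of (15).

(2) Take $x_1(h+1)=d(h)$, $x_2(h+1)=x_1(h)$, $x_3(h+1)=u(h)$, with $y=x_3$ and $y_r=0$. Impose $x_3\in[0,1]$ and

$$(x_1,x_2,u)\in\operatorname{conv}\big(\{(d,d,0):d\in\mathcal D\}\cup(\mathcal D\times\mathcal D\times\{1\})\big).$$

Start in $\mathcal D\times\mathcal D\times[0,1]$. The controller that applies $u=0$ when $x_1=x_2$, and $u=1$ otherwise, has the stated property.

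If $x_1$ and $x_2$ are distinct extreme points of $\mathcal D$, no point $(d,d,0)$ can have positive weight in the convex combination. The constraint then forces $u=1$. Since $\mathcal D$ is not a polytope, it has infinitely many extreme points, and hence a convergent sequence of distinct ones. For that disturbance, $y(h)=1$ for all $h\ge3$. $\square$

### D. Proof of Proposition 2

The upper bound follows from the definitions. For the lower bound, take $0<3\rho<\min\{\rho_{\rm E},\rho_{\rm I}\}$. By scaling, each $d\in\rho\mathcal D$ has a steady-state pair $\xi^d\in\frac13\mathcal Z$, and $\mathcal C_{3\rho}\ne\emptyset$.

The set $\mathcal C_{3\rho}\ominus3\rho\mathcal D$ is nonempty, convex and symmetric, so it contains zero. Thus $\mathcal R=\frac23\mathcal C_{3\rho}$ contains $2\rho\mathcal D$ and is invariant for $(\frac23\mathcal Z,2\rho\mathcal D)$. Since $\rho\mathcal D-d\subseteq2\rho\mathcal D$, the set $x^d+\mathcal R$ is invariant for $(\mathcal Z,\rho\mathcal D)$. It contains $F\xi^d+\rho\mathcal D=x^d-d+\rho\mathcal D$, which proves (16).

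For sharpness, take $x_1(h+1)=u+2\vartheta$, $x_2(h+1)=u+\vartheta$ and $y=x_1$, with $|\vartheta|\le\rho$, $|x_2|\le1$ and $|x_1|,|u|\le10$. Here $\rho_{\rm E}=\rho_{\rm I}=1$. The steady-state input is $-2\vartheta$, so (16) requires $|-2\vartheta+\vartheta'|\le1$ for all $|\vartheta|,|\vartheta'|\le\rho$. Hence $\rho^*\le1/3$. $\square$

### E. Proof of Theorem 2

*1) Necessity.* Suppose such a controller exists. The states it can reach form an invariant set, so they lie in $\mathcal C_\rho$. Along the response to a constant $d$, we therefore have $\xi(h)\in\mathcal Z$ and $F\xi(h)+\rho\mathcal D\subseteq\mathcal C_\rho$. These conditions are closed and convex, so they hold at any limit point $\xi$ of the time averages of $\xi(h)$. Averaging (1), and using boundedness and $y\to0$, gives $\Phi\xi=(d,0)$. Thus (16) holds and $\rho\le\rho^*$.

*2) Creating a margin.* Let $0<\rho<\rho^*$. Choose $\rho'>\rho$ that passes (16), and put $\kappa=\rho/\rho'$. The nonempty set $\kappa\mathcal C_{\rho'}$ is invariant for $(\kappa\mathcal Z,\rho\mathcal D)$, so it lies in $\mathcal C_\rho$. For $\eta\in(0,1)$, the set

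$$\mathcal C'=(1-\eta)\mathcal C_\rho\oplus\eta\kappa\mathcal C_{\rho'}$$

contains $\kappa\mathcal C_{\rho'}$ and is invariant for $(\sigma\mathcal Z,\rho\mathcal D)$, where $\sigma=1-\eta(1-\kappa)\in(\kappa,1)$.

Fix $x^\circ\in\kappa\mathcal C_{\rho'}$. For small $\eta$, we have $(x-\eta x^\circ)/(1-\eta)\in\mathcal C_\rho$ for all $x\in\mathcal X_0$, so $\mathcal X_0\subseteq\mathcal C'$. Scaling (16) gives, for every $d\in\rho\mathcal D$, a pair $\xi^d\in\sigma\mathcal Z$ with $\Phi\xi^d=(d,0)$ and $F\xi^d+\rho\mathcal D\subseteq\mathcal C'$.

Write $Gx=(x,Kx)$, so that $FG=A_K$. Choose $l\ge1$ with $\|(A_K/\gamma)^l\|\le1$. The convex hull of the sets $(A_K/\gamma)^j\mathbb B$, $0\le j<l$, is a polytope $\Omega$ with $0\in\operatorname{int}\Omega$ and $A_K\Omega\subseteq\gamma\Omega$. Scale it so that $G\Omega\subseteq\frac{1-\sigma}2\mathcal Z$. Choose a polytope $\mathcal Z'$ with $\frac{1+\sigma}2\mathcal Z\subseteq\mathcal Z'\subset\operatorname{int}\mathcal Z$.

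For $\varepsilon>0$, choose a polytope $\bar{\mathcal D}\subseteq\operatorname{span}\mathcal D$ with $\rho\mathcal D\subseteq\bar{\mathcal D}\subseteq\rho\mathcal D\oplus\varepsilon\mathbb B$. For each of its vertices $v$, take $d\in\rho\mathcal D$ with $\|v-d\|\le\varepsilon$ and put

$$\xi_v=(x_v,u_v)=\xi^d+\Phi^\dagger(v-d,0).$$

Since $\operatorname{span}\mathcal D\times\{0\}\subseteq\operatorname{im}\Phi$, we have $\Phi\xi_v=(v,0)$. Also $\|\xi_v-\xi^d\|\le\|\Phi^\dagger\|\varepsilon$. We can therefore fix $\varepsilon$ so small that

$$3\varepsilon\mathbb B\subseteq(1-\gamma)\Omega,\qquad \xi_v\in\mathcal Z',\qquad F\xi_v+(\bar{\mathcal D}\oplus\varepsilon\mathbb B)\subseteq\mathcal C'\oplus\Omega.\tag{24}$$

Using $K$ on the $\Omega$ part shows that $\mathcal C'\oplus\Omega$ is invariant for $(\mathcal Z',\bar{\mathcal D}\oplus2\varepsilon\mathbb B)$. In particular, it lies in $\mathcal C_\rho$, which thus has nonempty interior.

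*3) The set $\mathcal S$.* We use the inner approximation idea of [18]. Starting from $\mathcal P_0=\mathbb R^n$, put

$$\mathcal P_{i+1}=\{x:\exists u,\ \xi\in\mathcal Z',\ F\xi+(\bar{\mathcal D}\oplus2\varepsilon\mathbb B)\subseteq\mathcal P_i\}.$$

For $i\ge1$, these are decreasing polytopes that contain $\mathcal C'\oplus\Omega$. They converge in Hausdorff distance, so $\mathcal P_i\subseteq\mathcal P_{i+1}\oplus\varepsilon\mathbb B$ for some $i$. Put $\mathcal P=\mathcal P_{i+1}$, $\mathcal S=\mathcal P\ominus\bar{\mathcal D}$, and

$$\mathcal G_0=\{\xi\in\mathcal Z':F\xi+\varepsilon\mathbb B\subseteq\mathcal S\},\qquad \mathcal G=\{\xi\in\mathcal Z:F\xi\in\mathcal S\}.$$

A common summand $\varepsilon\mathbb B$ can be cancelled from an inclusion between compact convex sets, by comparing support functions. Hence every $x\in\mathcal P$ has an input with $\xi\in\mathcal G_0$. In particular, (8) is feasible on $\mathcal X_0$. By (24), $\xi_v\in\mathcal G_0$.

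Since $\mathcal Z'\subset\operatorname{int}\mathcal Z$, a small positive multiple $\Omega_1$ of $\Omega$ satisfies

$$\mathcal G_0\oplus G\Omega_1\subseteq\mathcal G.\tag{25}$$

*4) Steering to the steady states.* Fix a vertex $v$ of $\bar{\mathcal D}$ and a vertex $z$ of $\mathcal S$. Because $\mathcal S+v\subseteq\mathcal P$, there is an infinite trajectory $\xi(j)\in\mathcal G_0$ that starts at $z+v$ under the constant disturbance $v$. For an integer $T\ge1$, define $q(0)=0$ and

$$q(j+1)=A_Kq(j)+\frac{x(j+1)-x_v}{T},$$

$$\tilde\xi(j)=\Big(1-\frac jT\Big)\xi(j)+\frac jT\,\xi_v+Gq(j),\qquad 0\le j\le T.$$

For $j<T$,

$$F\tilde\xi(j)+v=\Big(1-\frac jT\Big)x(j+1)+\frac jTx_v+A_Kq(j)=\tilde x(j+1).$$

So $\tilde\xi$ is also a trajectory from $z+v$. Moreover,

$$\|q(j)\|\le T^{-1}\operatorname{diam}(\mathcal Z)\sum_{i\ge0}\|A_K^i\|.$$

Choose $T$, uniformly in $v$ and $z$, so that all $q(j)$ lie in $\Omega_1$. Convexity of $\mathcal G_0$ and (25) give $\tilde\xi(j)\in\mathcal G$. Also $\tilde x(T)\in x_v+\Omega_1$.

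*5) The terminal family.* Put $T_f=T+n+1$ and

$$\mathcal X_v(a)=\begin{cases}\operatorname{conv}\{\tilde x(a-1):z\text{ a vertex of }\mathcal S\},&1\le a\le T,\\ x_v+A_K^{a-T-1}\Omega_1,&T<a<T_f,\\ x_v+\gamma^{a-T_f}A_K^n\Omega_1,&a\ge T_f.\end{cases}$$

Then $\mathcal X_v(1)=\mathcal S+v$, which gives (7a). For $x\in\mathcal X_v(a)$ with $a\le T$, use the corresponding convex combination of the pairs $\tilde\xi(a-1)$. For $a>T$, use $\xi=\xi_v+G(x-x_v)$. By step 4, (25) and $A_K\Omega_1\subseteq\gamma\Omega_1$, in both cases $\xi\in\mathcal G$ and $F\xi+v\in\mathcal X_v(a+1)$.

For $a\ge T_f$, we have $e_f=0$ because $C_fA_K^n=0$, and $e_s=\|\Phi G(x-x_v)\|$ is at most a constant times $\gamma^a$. For $a<T_f$, both errors are bounded by compactness. Thus, for large $M$, (7b) holds with

$$\beta_s(a)=M\gamma^a,\qquad \beta_f(a)=\begin{cases}M,&a<T_f,\\0,&a\ge T_f.\end{cases}$$

Theorem 1, applied to $\bar{\mathcal D}$, gives recursive feasibility and (2), and (14) becomes (18). $\square$
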